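# A short proof of the functional Glivenko–Cantelli theorem for infimal depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency of the infimal depth rests on a Glivenko–Cantelli theorem of Gijbels and Nagy for the marginal distribution functions of a random continuous function. We give a short proof whose only probabilistic tool is the strong law of large numbers for a fixed event. We assume that each set $\{x: x(t)=u\}$ lies, up to arbitrarily small probability, in a finite-dimensional affine subspace. This covers distributions with continuous marginals, finite-dimensional distributions, discrete distributions, and all countable mixtures of these. One covering lemma handles all the cases.

*AMS subject classifications:* 62G20, 60F15

*Keywords:* Functional data, Glivenko–Cantelli theorem, Infimal depth, Uniform consistency

## 1. Introduction: depth and marginal distributions

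A depth ranks the points of a sample space from typical to outlying, relative to a probability distribution. In practice the distribution is replaced by an empirical measure, so one needs to know that the sample depth approaches its population counterpart, preferably uniformly.

Many depths for curves are built from the univariate depths of the values of the curve. Fraiman and Muniz [3] average these over the domain, whereas the infimal depth of Mosler and Polyakova [7] takes their infimum. An infimum is sensitive to a single badly estimated marginal, and it is therefore natural to control all marginal distribution functions at once.

Such control is provided by the functional Glivenko–Cantelli theorem of Gijbels and Nagy [4, Theorem 4], the key result of their paper. It concerns distributions with continuous marginals, distributions on a finite-dimensional subspace, and mixtures of the two. (Only the opening sections of [4] were available to us, so these hypotheses are quoted from memory. The theorem proved here is stated in full and has a weaker hypothesis than the one just quoted.) Kuelbs, Kurtz and Zinn [5] studied the central limit theorem for the same empirical process.

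The shortest route to the theorem that we know from existing results has three parts. Continuous marginals are treated by a compactness argument in the manner of Wald [11] (see also van der Vaart [9, Example 19.8]), or by the uniformity theorems of Ranga Rao [8] and Billingsley and Topsøe [1]. The finite-dimensional case is deduced from the Glivenko–Cantelli theorem for halfspaces, for which see Wolfowitz [12,13] and Vapnik and Chervonenkis [10]. For a mixture, the sample is split according to its components.

In this note we show that the first part, slightly modified, does the work of all three. The usual compactness argument asks that certain boundaries have probability zero. We ask only that each boundary be almost covered by a set on which uniform convergence is already known. This adds one term to one inequality, and it lets the argument be applied to its own conclusion. No result on halfspaces, combinatorial bound, symmetrization, weak convergence or sample splitting is needed.

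The covering device is Wald's. Passing to lower-dimensional affine subspaces to deal with boundaries of positive mass is also classical in $\mathbb R^d$; compare Ranga Rao [8] and Elker, Pollard and Stute [2]. Our contribution is to merge the two ideas into one lemma that yields the whole functional theorem.

Section 2 fixes the notation. In Section 3 we state the theorem and deduce consistency of the infimal depth. Section 4 contains two complements. The proof of the theorem is Appendix A.

## 2. Preliminaries and notations

Write $\mathcal C=\mathcal C([0,1])$ for the space of continuous real functions on $[0,1]$, with the uniform norm and its Borel sets. Let $X_1,X_2,\dots$ be independent random elements of $\mathcal C$ with distribution $\mathrm P$. Let $\mathrm P_n$ be the empirical measure of the first $n$ of them, and put $\nu_n=\mathrm P_n-\mathrm P$. By the strong law of large numbers,

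$$\nu_n(B)\to0\quad\text{a.s., for each fixed Borel set }B\subset\mathcal C. \tag{1}$$

For $t\in[0,1]$ and $u\in\mathbb R$ let

$$H_{t,u}=\{x\in\mathcal C: x(t)\le u\},\qquad T_{t,u}=\{x\in\mathcal C: x(t)=u\}.$$

The marginal distribution functions are $\mathrm F_t(u)=\mathrm P(H_{t,u})$ and $\mathrm F_{n,t}(u)=\mathrm P_n(H_{t,u})$. A Borel set $A\subset\mathcal C$ is called *regular* if, outside an event of probability zero,

$$\Delta_n(A):=\sup_{t\in[0,1],\,u\in\mathbb R}|\nu_n(A\cap H_{t,u})|\to0 .$$

A *flat* is a finite-dimensional affine subspace of $\mathcal C$. The empty set counts as a flat of dimension $-1$. All flats are closed.

## 3. Infimal depth

Fix a continuous function $\psi:[0,1]^2\to\mathbb R$. The infimal depth of $x\in\mathcal C$ is

$$D(x;\mathrm P)=\inf_{t\in[0,1]}\psi\big(\mathrm F_t(x(t)),\,\mathrm F_t(x(t)-)\big).$$

The usual choice $\psi(a,b)=\min\{a,1-b\}$ corresponds to the univariate halfspace depth. The choice $\psi(a,b)=1-(1-a)^2-b^2$ corresponds to the simplicial depth.

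### 3.1. A counterexample

Some assumption on $\mathrm P$ is needed, since a single atom of a single marginal can destroy consistency. The mechanism below is well known; see [4,6] for counterexamples to the consistency of functional depths.

**Example 1.** Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$. Put $X(0)=0$ and $X(1/k)=\xi_k/k$, and interpolate linearly. For $t>0$ the distribution of $X(t)$ is continuous and symmetric. For fixed $n$, the events $\{X_i(1/k)>0\text{ for all }i\le n\}$, $k\ge1$, are independent and have probability $2^{-n}$. Almost surely one of them occurs, and for that $k$ we have $\mathrm F_{n,1/k}(0)=0$ and $\mathrm F_{1/k}(0)=1/2$. With the usual $\psi$, this gives $D(0;\mathrm P_n)=0$ a.s. for all $n$, although $D(0;\mathrm P)=1/2$.

### 3.2. Consistency

We allow the marginals to have atoms, provided that these come from finite-dimensional parts of $\mathrm P$.

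**(C)** For all $t\in[0,1]$, $u\in\mathbb R$ and $\varepsilon>0$ there is a flat $G$ with $\mathrm P(T_{t,u}\setminus G)<\varepsilon$.

Condition (C) holds in each of the following cases.

1. *Every $\mathrm F_t$ is continuous.* Take $G=\emptyset$.
2. *$\mathrm P$ is concentrated on a finite-dimensional linear or affine subspace.* Take $G$ to be that subspace.
3. *$\mathrm P$ is discrete.* Take the span of a sufficiently large finite set of atoms.
4. *$\mathrm P=\sum_k\alpha_k\mathrm Q_k$ is a finite or countable mixture of distributions satisfying* (C). Choose $m$ with $\sum_{k>m}\alpha_k<\varepsilon/2$, and flats $G_k$ with $\mathrm Q_k(T_{t,u}\setminus G_k)<\varepsilon/2$. Take the span of $G_1\cup\dots\cup G_m$.

**Theorem 1.** *If $\mathrm P$ satisfies* (C), *in particular in each of cases 1–4, then*

$$\sup_{t\in[0,1]}\ \sup_{u\in\mathbb R}\ |\mathrm F_{n,t}(u)-\mathrm F_t(u)|\to0\quad\text{a.s.} \tag{2}$$

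The proof is in Appendix A. Consistency of the depth follows at once.

**Theorem 2.** *If $\mathrm P$ satisfies* (C), *then $\sup_{x\in\mathcal C}|D(x;\mathrm P_n)-D(x;\mathrm P)|\to0$ a.s.*

**Proof.** The supremum in (2) is $\Delta_n(\mathcal C)$. Taking left limits shows that it also bounds $|\mathrm F_{n,t}(u-)-\mathrm F_t(u-)|$ for all $t$ and $u$. The infima of two bounded functions differ by at most the uniform distance between the functions. Hence

$$\sup_{x\in\mathcal C}|D(x;\mathrm P_n)-D(x;\mathrm P)|\le w(\Delta_n(\mathcal C)),$$

where $w$ is the modulus of continuity of $\psi$ for the maximum norm. Since $\psi$ is uniformly continuous, Theorem 1 gives the claim. ∎

## 4. Discussion

The proof of Theorem 1 uses the sample only through (1), and uses $[0,1]$ only as a compact metric space. Under (C), Theorems 1 and 2 therefore hold for continuous functions on any compact metric space. They also hold for stationary ergodic sequences $X_1,X_2,\dots$, for which (1) follows from Birkhoff's ergodic theorem.

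We do not claim that (C) is necessary. However, the reduction to the sets $T_{t,u}$ on which the proof is based loses nothing.

**Proposition 3.** *For independent observations from an arbitrary Borel distribution $\mathrm P$ on $\mathcal C$, the convergence* (2) *holds if and only if every $T_{t,u}$ is regular.*

This complement is proved in Appendix B. It is not used for Theorems 1 and 2.

## Appendix A. Proof of Theorem 1

**Lemma A.1.** *Let $A\subset\mathcal C$ be closed, let $\Theta$ be a compact metric space, and let $(\theta,x)\mapsto f_\theta(x)$ be a continuous real function on $\Theta\times A$. Suppose that*

(a) *each set $A\cap H_{t,u}$ equals $\{f_\theta\le0\}$ for some $\theta\in\Theta$;*

(b) *for each $\theta\in\Theta$ and $\varepsilon>0$ there is a regular set $G\subset A$ with $\mathrm P(\{f_\theta=0\}\setminus G)<\varepsilon$.*

*Then $A$ is regular.*

**Proof.** Fix $\varepsilon>0$. Given $\theta\in\Theta$, take $G$ from (b). Let $B(\theta,r)$ be the open ball of radius $r$ about $\theta$, and put

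$$N_r=\Big\{x\in A\setminus G:\ |f_\theta(x)|\le\sup_{\eta\in B(\theta,r)}|f_\eta(x)-f_\theta(x)|\Big\}.$$

The supremum is lower semicontinuous in $x$, so $N_r$ is Borel. As $r\downarrow0$, the sets $N_r$ decrease to $\{f_\theta=0\}\setminus G$. We can thus choose $r=r(\theta)>0$ so that $N=N_r$ satisfies $\mathrm P(N)<\varepsilon$.

On $A\setminus(G\cup N)$, every $f_\eta$ with $\eta\in B(\theta,r)$ has the same sign as $f_\theta$. So if $A\cap H_{t,u}=\{f_\eta\le0\}$ for such an $\eta$, then $A\cap H_{t,u}$ is the disjoint union of

$$G\cap H_{t,u},\qquad N\cap H_{t,u},\qquad E=\{f_\theta\le0\}\setminus(G\cup N).$$

Therefore

$$|\nu_n(A\cap H_{t,u})|\le\Delta_n(G)+\max\{\mathrm P_n(N),\mathrm P(N)\}+|\nu_n(E)|. \tag{3}$$

The right-hand side does not depend on $t$, $u$ or $\eta$. By the regularity of $G$ and by (1), it tends a.s. to $\mathrm P(N)<\varepsilon$.

The balls $B(\theta,r(\theta))$ are not random, and finitely many of them cover $\Theta$. By (a), $\Delta_n(A)$ is at most the largest of the corresponding finitely many bounds (3). Thus $\limsup_n\Delta_n(A)\le\varepsilon$ a.s. Let $\varepsilon\downarrow0$ along a sequence. ∎

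**Proof of Theorem 1.** *Step 1: every flat is regular.* We use induction on the dimension, starting from the empty set, which is trivially regular. Let $A$ be a nonempty flat. The real affine functions on $A$ form a finite-dimensional vector space. Let $\Theta$ be its unit sphere in any norm, and put $f_\theta(x)=\theta(x)$.

For (a), normalize the affine function $x\mapsto x(t)-u$. If it vanishes identically on $A$, use the negative constant function in $\Theta$ instead. For (b), take $G=\{f_\theta=0\}$. This is a flat of smaller dimension, so it is regular by the induction hypothesis. By Lemma A.1, $A$ is regular.

*Step 2: $\mathcal C$ is regular.* Take $A=\mathcal C$ and

$$\Theta=[0,1]\times[-\pi/2,\pi/2],\qquad f_{(t,v)}(x)=\arctan x(t)-v.$$

Then (a) holds with $v=\arctan u$. The zero set of $f_{(t,v)}$ is empty if $v=\pm\pi/2$, and equals $T_{t,\tan v}$ otherwise. Hence (b) follows from (C) and Step 1. By Lemma A.1, $\mathcal C$ is regular, which is (2). ∎

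## Appendix B. Measurability and proof of Proposition 3

Appendix A does not require the suprema to be measurable, but the one in (2) is. Indeed, for any two distributions $\mathrm Q,\mathrm Q'$ on $\mathcal C$, the supremum of $|\mathrm Q(H_{t,u})-\mathrm Q'(H_{t,u})|$ can be taken over rational $t$ and $u$. By right continuity in $u$, it suffices to consider pairs with $\mathrm Q(T_{t,u})=\mathrm Q'(T_{t,u})=0$. At such a pair both terms are jointly continuous in $(t,u)$, by dominated convergence.

**Proof of Proposition 3.** If every $T_{t,u}$ is regular, repeat Step 2 above with $G$ equal to the zero set of $f_{(t,v)}$.

Conversely, assume (2). We show by a standard resampling argument that every Borel set $A$ is regular. This is clear if $\mathrm P(A)=0$. Otherwise let $Y_1,Y_2,\dots$ be a sample from $\mathrm Q=\mathrm P(\cdot\mid A)$, independent of the $X_i$. Put $X_i'=Y_i$ if $X_i\in A$, and $X_i'=X_i$ if not. The $X_i'$ again form a sample from $\mathrm P$. If $\mathrm P_n'$ denotes their empirical measure, (2) gives

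$$R_n:=\sup_{t,u}|\mathrm P_n(H_{t,u})-\mathrm P_n'(H_{t,u})|\to0\quad\text{a.s.},$$

and $R_n$ is measurable by the preceding paragraph. Let $\mathrm E_Y$ denote integration over the $Y_i$ only. For $H=H_{t,u}$,

$$\mathrm E_Y[\mathrm P_n(H)-\mathrm P_n'(H)]=\mathrm P_n(A\cap H)-\mathrm P_n(A)\mathrm Q(H)=\nu_n(A\cap H)-\nu_n(A)\mathrm Q(H).$$

Hence $\Delta_n(A)\le\mathrm E_YR_n+|\nu_n(A)|$. The first term tends to zero a.s. by Fubini's theorem and dominated convergence, and the second by (1). ∎
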